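\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BF}{{\mathbb F}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\tilde p_{\mathrm{heavy}}}
\newcommand{\pl}{\tilde p_{\mathrm{light}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem 1'}
\newtheorem*{thmB}{Theorem 2'}
\newtheorem*{thmC}{Theorem 3'}

\begin{document}

\title{Exact marginal inference in Latent Dirichlet Allocation\\ in fewer than $2^n$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that $n$ observations come from an unknown mixture of $m$ known causes, with a Dirichlet prior on the mixture. How fast can the probability of the observations and the posterior mean of the mixture be computed exactly? Maennel showed that $O(3^n+m\cdot 2^n)$ arithmetic operations and space $O(2^n)$ suffice. Standard techniques reduce the term $3^n$ to about $2^n$.

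We go below $2^n$. For arbitrary priors and probabilities we need only
\[
  n^{O(1)}\,2^{\,n-\Omega(n/\log(2+m/n))}+O(m\cdot 1.9^n)
\]
operations. This is $O((2-\eps)^n)$ for linearly many causes and $2^{n-\Omega(n/\log n)}$ for polynomially many. Both of these bounds can be reached in polynomial space.

We also show that a fixed base below $2$ for every number of causes would give such a base for Set Cover with sets of unrestricted size.
\end{abstract}

\section{Problem description}
Let $Z$ be a set of $m$ causes, where cause $z$ emits the event $w$ with a known probability $\beta(w|z)$. A mixture $\theta$ on $Z$ is drawn from the prior $Dir(\alpha)$. Each of the observations $w_1,\dots,w_n$ is then generated by drawing a cause from $\theta$ and an event from that cause. In Latent Dirichlet Allocation \cite{BNJ} the causes are topics and the observations are the words of one document. We want the exact values of
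\begin{equation}
 p=\BE_{\theta\sim Dir(\alpha)}\Big[\prod_{i=1}^n\sum_{z\in Z}\beta(w_i|z)\,\theta(z)\Big]
 \label{eq:p}
\end{equation}
and, if $p>0$, of the Bayesian estimates
\begin{equation}
 \BE[\theta(z)\mid w_1,\dots,w_n]\qquad\text{for all } z\in Z.
 \label{eq:mean}
\end{equation}
As in \cite{Maennel}, our upper bounds count arithmetic operations and stored numbers. The input is read-only and is not counted as space. We assume $n\ge2$.

The method of \cite{Maennel} does some work for each of the $2^n$ subsets of the observations. Can most of these subsets be skipped?

\section{Our contributions}
Logarithms have base 2, and throughout
\[
  L:=\log(2+m/n).
\]
{\bf Algorithms.} The following bounds hold for \eqref{eq:p} and also for all $m$ values \eqref{eq:mean} together. The algorithms are deterministic and $c>0$ is an absolute constant.
\begin{center}
\begin{tabular}{l||l|l}
 & operations & working space\\ \hline
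 Maennel \cite{Maennel} & $O(3^n+m\,2^n)$ & $O(2^n)$\\
 standard tools & $n^{O(1)}2^n+O(m\,1.9^n)$ & exponential\\
 standard tools & $m\,n^{O(1)}2^n$ & $n^{O(1)}$\\ \hline
 Theorems 1, 1' & $n^{O(1)}2^{n-cn/L}+O(m\,1.9^n)$ & exponential\\
 Theorems 3, 3' (a) & $2^{n-cn/L+O(\log^6n)}+O(m\,1.9^n)$ & $(mn)^{O(1)}$\\
 Theorems 3, 3' (b) & $m\,2^{n-cn/L+O(\log^6n)}$ & $n^{O(1)}$
\end{tabular}
\end{center}
Thus for every $C$ there is an $\eps>0$ such that $m\le Cn$ causes can be handled with $O((2-\eps)^n)$ operations in polynomial space. Theorem 1 is below $2^n$ by a superpolynomial factor whenever $\log m=o(n/\log n)$. Since $2^L\le3m$ and $L+cn/L\ge2\sqrt{cn}$, its bound is at most $m\cdot2^{n-\Omega(\sqrt n)}$ for every $m$.

\medskip\noindent
{\bf A limit.} We do not obtain a fixed base below 2 for all $m$. Theorems 2 and 2' show that such a result would carry over to general Set Cover, even if it held only for the uniform prior.

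\section{Related work}
Sontag and Roy \cite{SontagRoy} studied the hardness of inference in this model. Maennel \cite{Maennel} gave the partition formula \eqref{eq:part} below and the first line of the table (his Theorems 1 and 1'). We know of no later paper that lowers his bound. However, the two lines marked ``standard tools'' follow quickly from his formula, and we regard them as known. One uses fast subset convolution \cite{BHKK07} and rectangular matrix multiplication \cite{Coppersmith}, the latter as in multipoint evaluation \cite{NZ}. The other is inclusion--exclusion. In particular, we claim no novelty for the term $m\,1.9^n$.

The closest work concerns the permanent, which is the formal case $\alpha\equiv-1$ of our problem \cite{Maennel}. For $n\times m$ matrices, $m\,n^{O(1)}2^n$ operations suffice \cite{BHKK10}. For square integer matrices, Li \cite{Li} obtained $2^{n-\Omega(\sqrt n)}$. Curticapean \cite{Curticapean} recently reached $(2-\eps)^n$ for square matrices over any commutative ring, and the base has since been lowered to $1.9845$ \cite{Perm}. We do not improve that base.

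Curticapean starts from the case $\alpha\equiv-1$ of \eqref{eq:part}. He treats small blocks by Koivisto's ordering argument \cite{Koivisto} and records which columns the large blocks use. We take the separation into small and large blocks from him; a similar separation is familiar for Set Cover \cite{Nederlof}. In his algorithm the record has to be paid for by the saving on the small blocks, which is only of order $n/D$ in the exponent for blocks of size at most $D$. The record becomes more expensive as $m$ grows. We avoid this trade-off. Either the large blocks cover so much that they yield a saving of order $n$ by themselves, or they cover so little that their causes need not be recorded. This is what makes the dependence on $m/n$ logarithmic.

Lemma \ref{lem:power} is a form of Lee's decomposition of the elementary symmetric polynomials \cite{Lee}, which Pratt \cite{Pratt} used for counting problems. Saving time on a subset that most blocks barely meet, with inclusion--exclusion on the rest, goes back at least to Bj\"orklund \cite{Bjorklund}.

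Following the recent refutation of the Exponential Time Hypothesis, Set Cover with sets of bounded size can be solved in subexponential time \cite{CMZ,KKN}. We know of no consequence of this development for dense permanents (see \cite[Section 1.3]{Curticapean}), and of no $(2-\eps)^n$ algorithm for general Set Cover.

\section{Splitting the sum over partitions}
Put $U=\{1,\dots,n\}$ and $\beta_{iz}=\beta(w_i|z)$. We treat the $\beta_{iz}$ as independent variables, even if some observations coincide. With $|\alpha|=\sum_z\alpha(z)$, let
\[
 \tilde p=|\alpha|(|\alpha|+1)\cdots(|\alpha|+n-1)\cdot p.
\]
By \cite[Corollary 2 and Lemma 4]{Maennel},
\begin{equation}
 \tilde p=\sum_{\pi\in Part(U)}\ \prod_{J\in\pi}\omega(J),
 \qquad
 \omega(J)=(|J|-1)!\sum_{z\in Z}\alpha(z)\prod_{i\in J}\beta_{iz}.
 \label{eq:part}
\end{equation}
We call the product the \emph{weight} of $\pi$. The number $\omega(J)$ is the coefficient of $x^J=\prod_{i\in J}x_i$ in $P_{|J|}$, where
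\[
 P_d(x)=\frac1d\sum_{z\in Z}\alpha(z)\,\ell_z(x)^d,
 \qquad \ell_z(x)=\sum_{i\in U}\beta_{iz}x_i.
\]

Fix an integer $D\ge2$, which will be a constant multiple of $L$ up to rounding. A block is \emph{small} if it has at most $D$ elements, and \emph{large} otherwise. Among $P_1,\dots,P_n$, let $P_\le$ be the sum of those with $d\le D$ and $P_>$ the sum of the others. A partition is \emph{heavy} if its large blocks contain at least $n/3$ elements in total, and \emph{light} otherwise. This splits \eqref{eq:part} as
\[
 \tilde p=\ph+\pl.
\]

\section{Powers of linear forms}
The coefficient of $x^U$ in a polynomial of degree $n$ is a signed average of its values on $\{\pm1\}^n$, as in Glynn's formula \cite{Glynn}. Terms of lower degree do not affect this average. If the polynomial is divisible by a high power of a linear form, we can choose such terms so that nearly all values vanish. Let $H$ be the binary entropy function.

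\begin{lemma}\label{lem:power}
Let $\ell$ be a given linear form, let $n/3\le r\le n$, and let $Q$ be homogeneous of degree $n-r$. The coefficient of $x^U$ in $\ell^rQ$ can be computed from at most $2^{H(1/3)n+1}$ values of $Q$ at points with coordinates in $\BR[u]/(u^{r+1})$. This takes $n^{O(1)}$ further operations per value and space $n^{O(1)}$.
\end{lemma}
\noindent(Proof in appendix \ref{app:power}.)

There are at most $n/D$ large blocks, so we can list their possible causes. Once these are fixed, the large blocks contribute a product of powers of a few linear forms. Such a product is a short combination of powers of single linear forms, and Lemma \ref{lem:power} applies.

\begin{lemma}\label{lem:heavy}
Let $\delta=(L+3\log(eD))/D$. Then $\ph$ can be computed with $m\,n^{O(1)}2^{(H(1/3)+\delta)n}$ operations in space $n^{O(1)}$.
\end{lemma}
\noindent(Proof in appendix \ref{app:heavy}.)

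\section{Complexity of the general problem}
For light partitions, fix a set $T$ of about $n/(12D)$ observations. The large blocks, together with the small blocks that meet $T$, cover at most $5n/12$ elements, and there are few sets of that size. All other blocks lie in $U\setminus T$, which has only $2^{n-|T|}$ subsets.

\begin{lemma}\label{lem:light}
If $D\le n/3$, then $\pl$ can be computed with
\[
 n^{O(1)}\big(2^{n-n/(12D)}+2^{H(5/12)n}+m\,2^{H(1/3)n}\big)
\]
operations.
\end{lemma}
\noindent(Proof in appendix \ref{app:light}.)

\begin{theorem}\label{thm:time}
There is an absolute constant $c>0$ such that $p$ can be computed with $n^{O(1)}2^{n-cn/L}+O(m\cdot1.9^n)$ operations.
\end{theorem}
\noindent
(Proof in appendix \ref{app:time}. It gives $c=10^{-5}$ in general, and $c=1/100$ if $m/n$ exceeds an absolute constant and $m\le2^{n/1000}$.)

Could the divisor $L$ be removed? This would have consequences beyond inference.

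\begin{theorem}\label{thm:cover}
Fix a rational $a>0$ and $0<\eps<1$. Suppose that for $\alpha\equiv a$ and rational $\beta$ the number $p$ can be computed exactly, with a number of bit operations bounded by $(2-\eps)^n$ times a polynomial in the input length. Then Set Cover with $n$ elements and $m$ sets of arbitrary size can be solved in time $(2-\eps)^n(mn)^{O(1)}$.
\end{theorem}
\noindent
Proof in appendix \ref{app:cover}. It combines the link between small priors and small covers in \cite{SontagRoy} with the view of $\tilde p$ as a polynomial in the prior in \cite{Maennel}.

\section{Polynomial space}
Lemma \ref{lem:heavy} already needs little space, but Lemma \ref{lem:light} uses large tables. To avoid them we let $T$ depend on the partition. Call $i\in T$ \emph{isolated} if its block contains no other element of $T$. We will choose $T$ so that most of its elements are isolated.

To count each partition exactly once, we make this choice from a few statistics that are sums over blocks. For $C\subseteq U$ put
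\[
 \sigma_\pi(C)=\sum_{J\in\pi\text{ small}}\psi(|J\cap C|),
 \qquad \psi(j)=j+(n+1)j(j-1).
\]
This is an integer between $0$ and $n^3$. The remainder of $\sigma_\pi(U)$ modulo $n+1$ is the number of elements in small blocks, so it tells whether $\pi$ is light.

\begin{lemma}\label{lem:select}
Let $40D\le n$. There are a number $\tau\ge n/(40D)$ and a deterministic polynomial time procedure with the following properties.
\begin{itemize}
\item It asks adaptively for a fixed number $M=O(\log^5n)$ of values $\sigma_\pi(C)$, starting with $C=U$, and has no other access to $\pi$.
\item For any answers, it outputs a set $T\subseteq U$ with $|T|\le\tau+1\le n/2$.
\item If the answers come from a light partition $\pi$, then at least $0.6\,\tau$ elements of $T$ are isolated in $\pi$.
\end{itemize}
\end{lemma}
\noindent(Proof in appendix \ref{app:select}.)

Isolated elements allow us to shorten inclusion--exclusion, as in Ryser's formula for rectangular permanents \cite{Ryser}. Let $F(x_1,\dots,x_n)$ be a polynomial without constant term and let $t=|T|$. For $X\subseteq U$ define
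\[
 F\langle X\rangle=F(u\one_{X\cap T}+v\one_{X\setminus T})\in\BR[u,v].
\]
Let $F'\langle X\rangle$ be $F\langle X\rangle$ without its terms of degree exactly one in $u$. For $i\in T$ let $\phi_i\langle X\rangle\in\BR[v]$ be the coefficient of $u^1$ in $F\langle(X\setminus T)\cup\{i\}\rangle$. Write $E_r$ for the elementary symmetric polynomial of degree $r$.

\begin{lemma}\label{lem:isolated}
Give each block $J$ the weight $[x^J]F$. The partitions of $U$ in which exactly $r$ elements of $T$ are isolated have total weight
\begin{equation}
 \sum_{\substack{X\subseteq U\\ |T\setminus X|\ge r}}(-1)^{n-r-|X|}\,
 [u^{t-r}v^{n-t}]\Big(E_r\big(\phi_i\langle X\rangle:i\in T\setminus X\big)\exp F'\langle X\rangle\Big).
 \label{eq:isolated}
\end{equation}
\end{lemma}
\noindent(Proof in appendix \ref{app:isolated}.)

\begin{theorem}\label{thm:space}
There is an absolute constant $c>0$ such that $p$ can be computed
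\begin{itemize}
\item[(a)] with $2^{n-cn/L+O(\log^6n)}+O(m\cdot1.9^n)$ operations in space $(mn)^{O(1)}$;
\item[(b)] with $m\cdot2^{n-cn/L+O(\log^6n)}$ operations in space $n^{O(1)}$.
\end{itemize}
\end{theorem}
\noindent(Proof in appendix \ref{app:space}, with $c=10^{-8}$.)

These algorithms read the causes many times. The lower bound for one-pass algorithms in \cite[Theorem 2]{Maennel} therefore does not apply to them.

\section{Bayesian estimate of the mixtures}
The formula for \eqref{eq:mean} in \cite{Maennel} needs $\tilde p$ for all $2^n$ subsets of the observations, which we cannot afford. We use derivatives instead, as is common for graphical models \cite{Darwiche}.

Let $z_i$ be the cause of observation $i$. Then
\[
 p=\sum_{\vec z\in Z^n}\Pr(\vec z)\prod_i\beta_{iz_i},
 \qquad\text{so}\qquad
 \Pr(z_i=z\mid w_1,\dots,w_n)=\frac{\beta_{iz}}{\tilde p}\,\frac{\partial\tilde p}{\partial\beta_{iz}}.
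\]
Given $\vec z$, the mixture is independent of the observations and has a Dirichlet distribution with parameters $\alpha(z)+|\{i:z_i=z\}|$. Hence
\begin{equation}
 \BE[\theta(z)\mid w_1,\dots,w_n]
 =\frac1{n+|\alpha|}\Big(\alpha(z)+\frac1{\tilde p}\sum_{i=1}^n\beta_{iz}\frac{\partial\tilde p}{\partial\beta_{iz}}\Big).
 \label{eq:deriv}
\end{equation}

\begin{thmA}
All $m$ estimates \eqref{eq:mean} can be computed together within the bound of Theorem \ref{thm:time}.
\end{thmA}
\begin{proof}
For given $n,m$, our algorithm for $\tilde p$ is a straight-line program with rational constants. It neither branches on the input nor divides by it. By the theorem of Baur and Strassen \cite{BS}, all first partial derivatives of its output can be computed at a constant multiple of its cost. Now use \eqref{eq:deriv}.
\end{proof}

\begin{thmB}
Theorem \ref{thm:cover} remains true if the assumed algorithm computes \eqref{eq:mean} instead of $p$.
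\end{thmB}
\begin{proof}
The instances in appendix \ref{app:cover} have $p>0$, and the chain rule gives
$p=\prod_{i}\sum_z\beta_{iz}\,\BE[\theta(z)\mid w_1,\dots,w_{i-1}]$.
\end{proof}

\begin{thmC}
All $m$ estimates \eqref{eq:mean} can be computed together within either pair of bounds of Theorem \ref{thm:space}, not counting the $m$ cells in which the output is accumulated.
\end{thmC}
\noindent(Proof in appendix \ref{app:means}.)

\section{Conclusions and outlook}
Exact inference does not have to visit every subset of the observations, and it does not need exponential space to avoid doing so. The results are asymptotic: our constants are far too small to help with 20 or 30 observations.

The main open question is whether polynomially many causes can be handled with $(2-\eps)^n$ operations. For our method the difficult partitions are those whose block sizes grow with $n$ but stay below $L$. They have too many blocks for the enumeration in Lemma \ref{lem:heavy}, and too few for an exponential saving in Lemma \ref{lem:light}.

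\appendix
\section*{Appendices}

\section{Mathematical notations and tools}\label{app:tools}
{\bf Notation.} $Part(S)$ is the set of partitions of $S$ into nonempty blocks. We write $[x^S]G$ for the coefficient of $x^S$ in $G$, and $G_{(d)}$ for the homogeneous part of degree $d$. The indicator vector of $X$ is $\one_X$. For $\rho\le1/2$, at most $2^{H(\rho)n}$ subsets of $U$ have size at most $\rho n$. Numerically,
\[
 H(1/3)<0.9183,\qquad H(5/12)<0.98,\qquad \log1.9>0.9259.
\]

\noindent{\bf Two identities.} If $G$ has no constant term, expanding the exponential gives
\begin{equation}
 [x^S]\exp G=\sum_{\pi\in Part(S)}\prod_{J\in\pi}[x^J]G.
 \label{eq:exp}
\end{equation}
If $G$ is homogeneous of degree $|S|$, then
\begin{equation}
 [x^S]G=\sum_{X\subseteq S}(-1)^{|S|-|X|}G(\one_X),
 \label{eq:ie}
\end{equation}
because the alternating sum keeps exactly the monomials with support $S$.

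\medskip\noindent{\bf Partition sums} \cite{BHKK07,BHKKtrim}. Let $\mathcal F$ be a family of subsets of $U$ that is closed under taking subsets, with a weight $g(J)$ for each nonempty member. The sums $\sum_{\pi\in Part(S)}\prod_{J\in\pi}g(J)$ for all $S\in\mathcal F$ can be computed with $n^{O(1)}|\mathcal F|$ operations, over any commutative ring containing $\mathbb Q$. Indeed, by \eqref{eq:exp} and \eqref{eq:ie} such a sum equals
\[
 \sum_{X\subseteq S}(-1)^{|S|-|X|}\,[v^{|S|}]\exp\Big(\sum_{\emptyset\ne J\subseteq X}g(J)v^{|J|}\Big).
\]
Each of the two sums over subsets is computed modulo $v^{n+1}$ by $n$ sweeps. Sweep $i$ replaces $f(X)$ by $f(X)\pm f(X\setminus\{i\})$ for all $X\ni i$, and this never leaves $\mathcal F$.

\medskip\noindent{\bf Rectangular matrix products} (\cite{Coppersmith}; see \cite{Williams} for a full exposition). If $K\le N^{0.17}$, an $N\times K$ matrix and a $K\times N$ matrix can be multiplied with $N^2(\log N)^{O(1)}$ arithmetic operations, by a bilinear algorithm.

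\section{Proof of Lemma \ref{lem:power}}\label{app:power}
First let $\ell=\sum_ia_ix_i$, where the $a_i$ are units of a commutative $\BR$-algebra. Put $s(y)=\sum_iy_i$ and $y/a=(y_i/a_i)_i$. Rescaling the variables gives
\[
 [x^U]\,\ell^rQ=\Big(\prod_ia_i\Big)\,[y^U]\,s(y)^rQ(y/a).
\]
Exactly $r$ integers $j$ satisfy $-r<j\le r$ and $j\equiv n\pmod2$. Let $q$ be the monic polynomial of degree $r$ with these roots. Replacing $s(y)^r$ by $q(s(y))$ changes only terms of degree less than $n$.

For any $G$ of degree at most $n$,
\[
 [y^U]G=2^{-n}\sum_{y\in\{\pm1\}^n}y_1\cdots y_n\,G(y).
\]
This holds because the average keeps only monomials in which all $n$ exponents are odd, and $y^U$ is the only one of degree at most $n$. Therefore
\begin{equation}
 [x^U]\,\ell^rQ=2^{-n}\Big(\prod_ia_i\Big)\sum_{y\in\{\pm1\}^n}y_1\cdots y_n\;q(s(y))\,Q(y/a).
 \label{eq:signs}
\end{equation}
Since $s(y)\equiv n\pmod2$, a term vanishes unless $|s(y)|\ge r$. In the remaining terms one of the two signs occurs at most $(n-r)/2\le n/3$ times. There are at most $2^{H(1/3)n+1}$ such $y$, and they can be listed in polynomial space.

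Now let the $a_i$ be arbitrary. Apply \eqref{eq:signs} over $\BR[u]/(u^{r+1})$ to the form $\sum_i(1+ua_i)x_i$. Its coefficients have the inverses $\sum_{j=0}^r(-ua_i)^j$. The coefficient of $u^r$ in its $r$-th power is $\ell^r$, so the coefficient of $u^r$ in the result is $[x^U]\ell^rQ$. No division by input values occurs. \qed

\section{Proof of Lemma \ref{lem:heavy}}\label{app:heavy}
We may assume $D<n$, since otherwise $\ph=0$. Apply \eqref{eq:exp} separately to the union of the large blocks and to its complement:
\begin{equation}
 \ph=\sum_{n/3\le r\le n}[x^U]\,(\exp P_>)_{(r)}\,(\exp P_\le)_{(n-r)}.
 \label{eq:heavy}
\end{equation}
Define numbers $g_{z,d}$ by
\[
 \exp\Big(\alpha(z)\sum_{D<d\le n}y^d/d\Big)=1+\sum_{d>D}g_{z,d}\,y^d.
\]
Each one with $d\le n$ takes $n^{O(1)}$ operations. Substituting $y=\ell_z$ and multiplying over $z$ gives
\[
 (\exp P_>)_{(r)}=\sum_{k\le n/D}\ \sum_{z_1<\dots<z_k}\ \sum_{\substack{d_1,\dots,d_k>D\\ d_1+\dots+d_k=r}}\ \prod_{b=1}^k g_{z_b,d_b}\,\ell_{z_b}^{d_b}.
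\]
Moreover,
\[
 r!\prod_{b=1}^k\ell_{z_b}^{d_b}
 =\sum_{j_1=0}^{d_1}\cdots\sum_{j_k=0}^{d_k}\ \prod_{b=1}^k(-1)^{d_b-j_b}\binom{d_b}{j_b}\cdot\Big(\sum_{b=1}^kj_b\ell_{z_b}\Big)^r.
\]
To see this, note that the right side is a finite difference of order $d_b$ in each variable $j_b$. Among the monomials of degree $r$ in these variables, it annihilates all except $\prod_bj_b^{d_b}$, which it maps to $\prod_bd_b!$.

So \eqref{eq:heavy} is an explicit linear combination of numbers $[x^U]\ell^rQ$ with $r\ge n/3$ and $Q=(\exp P_\le)_{(n-r)}$, one for each tuple $(z_b,d_b,j_b)_{b\le k}$.

We count these tuples. Let $K=\lfloor n/D\rfloor$. There are at most $\binom{m+K}{K}$ sets of at most $K$ causes. For each set, the nonnegative integers $j_b$ and $d_b-j_b$ have total at most $n$, which leaves at most $\binom{n+2K}{2K}$ choices. We have $\binom{N+K}{K}\le(e(1+N/K))^K$, and this bound increases with $K$. Hence the logarithm of the number of tuples is at most
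\[
 \frac nD\Big(\log\big(e(1+mD/n)\big)+2\log\big(e(1+D/2)\big)\Big)\le\delta n,
\]
where we used $1+mD/n\le D2^L$ and $1+D/2\le D$.

Apply Lemma \ref{lem:power} to each tuple in turn. A value
\[
 Q(\xi)=[v^{n-r}]\exp\sum_{d\le D}P_d(\xi)v^d
\]
takes one pass over the causes, with $m\,n^{O(1)}$ operations and space $n^{O(1)}$. \qed

\section{Proof of Lemma \ref{lem:light}}\label{app:light}
Let $t=\lfloor n/(12D)\rfloor$ and $T=\{1,\dots,t\}$. We use two tables.
\begin{itemize}
\item For $|S|\le5n/12$, let $A(S)$ be the total weight of the partitions of $S$ in which every small block meets $T$ and the large blocks contain fewer than $n/3$ elements.
\item For $S'\subseteq U\setminus T$, let $B(S')$ be the total weight of the partitions of $S'$ into small blocks.
\end{itemize}
Given a light partition of $U$, let $S$ be the union of its large blocks and of its small blocks that meet $T$. Then $T\subseteq S$ and $|S|<n/3+tD\le5n/12$. The partition splits into one counted by $A(S)$ and one counted by $B(U\setminus S)$. Conversely, for $T\subseteq S$ any two such partitions combine to a light partition, and this partition gives back the same $S$. Thus
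\[
 \pl=\sum_{T\subseteq S\subseteq U,\ |S|\le5n/12}A(S)\,B(U\setminus S).
\]
All blocks involved have at most $n/3$ elements. Their weights take $m\,n^{O(1)}2^{H(1/3)n}$ operations. By appendix \ref{app:tools}, the table $B$ then takes $n^{O(1)}2^{n-t}$ operations.

For $A$, use the same method on the sets of size at most $5n/12$, over the ring $\BR[y]/(y^{\lceil n/3\rceil})$. Give a block $J$ the weight $\omega(J)$ if it is small and meets $T$, the weight $\omega(J)y^{|J|}$ if $D<|J|<n/3$, and weight zero otherwise. Then $A(S)$ is the sum of the coefficients of the result for $S$. This takes $n^{O(1)}2^{H(5/12)n}$ operations. \qed

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
Take $D=\lceil8000L\rceil$. Since $L\ge1$, we have $D\le8001L$ and
\[
 \delta\le\frac{1+3\log(8000e)}{8000}<0.006.
\]
Hence $H(1/3)+\delta<0.9243<\log1.9$, and Lemma \ref{lem:heavy} needs $O(m\,1.9^n)$ operations. If $D\le n/3$, Lemma \ref{lem:light} finishes the proof, because $n/(12D)\ge10^{-5}n/L$.

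If $D>n/3$, then $n/L$ is bounded, so it suffices to reach $n^{O(1)}2^n+O(m\,1.9^n)$. Split $U$ into halves $U_1,U_2$. For $J_1\subseteq U_1$ and $J_2\subseteq U_2$, the numbers
\[
 \sum_z\Big(\alpha(z)\prod_{i\in J_1}\beta_{iz}\Big)\Big(\prod_{i\in J_2}\beta_{iz}\Big)
\]
are entries of a product of an $N\times m$ and an $m\times N$ matrix, where $N=2^{\lceil n/2\rceil}$. Process the causes in groups of $\lfloor N^{0.17}\rfloor$. By appendix \ref{app:tools}, this yields all $\omega(J)$ with $n^{O(1)}(2^n+m\,2^{0.915n})$ operations. The partition sum \eqref{eq:part} then takes $n^{O(1)}2^n$ more. \qed

\medskip\noindent
Remark: Suppose that $m\le2^{n/1000}$ and that $L$ exceeds a sufficiently large constant. Take $D=\lceil13L\rceil$, which is then at most $n/3$. Since $0.001+H(1/3)+1/13<0.997$, Lemma \ref{lem:heavy} needs $O(2^{0.999n})$ operations. In appendix \ref{app:light} take $t=\lfloor n/(7D)\rfloor$. This replaces $5/12$ by $10/21$, and $H(10/21)<0.999$. As $7D\le100L$, we obtain $c=1/100$.

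\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}
Let $S_z\subseteq U$, $z\in Z$, be the given sets. We may assume that their union is $U$. Use $n$ distinct events, and put $\beta_{iz}=1/n$ if $i\in S_z$ and $\beta_{iz}=0$ otherwise. Any remaining probability goes to an event that is not observed.

Let $f(y)$ be the value of $\tilde p$ for $\alpha\equiv y$. The moments of the Dirichlet distribution give
\[
 f(y)=\sum_{\vec z\in Z^n}\ \prod_i\beta_{iz_i}\prod_{z:\,n_z>0}y(y+1)\cdots(y+n_z-1),
\]
where $n_z=|\{i:z_i=z\}|$. Every summand has nonnegative coefficients. A nonzero summand assigns each element to a set containing it, and its lowest power of $y$ is the number of sets used. So the lowest power of $y$ in $f$ is the size of a minimum cover.

By \eqref{eq:part}, taking $j$ copies of each cause, all with parameter $a$, gives $\tilde p=f(ja)$. Run the assumed algorithm for $j=1,\dots,n$. Since $f(0)=0$ and $\deg f\le n$, interpolation recovers $f$. \qed

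\section{Proof of Lemma \ref{lem:select}}\label{app:select}
Let $\nu=\lceil\log n\rceil$. Choose $h$ with $20D\le2^h<40D$ and put $\tau=n/2^h$. Then $h\le\nu$, $\tau\ge n/(40D)$ and $\tau+1\le n/2$. Add dummy elements to $U$, belonging to no block, to obtain a set $V_0$ of size $2^h\lceil\tau\rceil<2n$. We will halve this set $h$ times.

\medskip\noindent{\bf Candidate halves.} We use a standard small-bias construction \cite{AGHP}. Let $V$ have even size at most $2^{\nu+1}$. Arrange its elements in pairs and give the pairs distinct polynomials $f\in\BF_2[X]$ of degree less than $\nu$. Name the two elements of a pair $(f,0)$ and $(f,1)$. Let $q$ be the power of two with $2\nu^2\le q<4\nu^2$. For each $\xi\in\BF_q$ and each $\BF_2$-affine map $\chi:\BF_q\to\BF_2$, take as a candidate the set of all elements $(f,\chi(f(\xi)))$.

This is a list of $2q^2=O(\nu^4)$ sets of size $|V|/2$. A uniformly random candidate contains a given element with probability $1/2$. It never contains both elements of a pair. For $f\ne f'$, the event $f(\xi)=f'(\xi)$ has probability $\eta\le1/(2\nu)$, and outside this event the two values of $\chi$ are independent. So two given distinct elements both lie in the candidate with probability at most
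\[
 \frac\eta2+\frac{1-\eta}4\le\frac1\mu,\qquad\text{where }\mu=\frac4{1+1/(2\nu)}.
\]

\noindent{\bf The procedure.} Put
\[
 a(V)=\sum_{J\text{ small}}|J\cap V|,\qquad
 b(V)=\sum_{J\text{ small}}|J\cap V|\,(|J\cap V|-1).
\]
These are the remainder and the quotient of $\sigma_\pi(V\cap U)$ on division by $n+1$. Thus one question determines
\[
 \Phi_j(V)=2^ja(V)-\frac{\mu^j}{10D}\,b(V).
\]
First ask about $V_0$. For $j=1,\dots,h$, ask about all candidate halves of $V_{j-1}$, and let $V_j$ be the first one that maximizes $\Phi_j$. Output $T=V_h\cap U$. This uses $M=1+2q^2h=O(\nu^5)$ questions, and $|T|\le\lceil\tau\rceil$ for any answers.

\medskip\noindent{\bf Isolated elements.} The number $a(V)$ counts elements of $V$, and $b(V)$ counts ordered pairs of distinct elements of $V$. Hence the average of $\Phi_j$ over the candidates is at least $\Phi_{j-1}(V_{j-1})$. If $\pi$ is light, then $a(V_0)>2n/3$ and $b(V_0)\le D\,a(V_0)$. It follows that
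\[
 \Phi_h(V_h)\ge\Phi_0(V_0)\ge0.9\,a(V_0)\ge0.6\,n.
\]
Also $\mu^h\ge4^he^{-1/2}\ge4^h/2\ge10D\cdot2^h$. Therefore $2^h(a(T)-b(T))\ge0.6\,n$.

A small block with $j$ elements in $T$ contributes $j(2-j)$ to $a(T)-b(T)$. This is $1$ for $j=1$ and at most $0$ otherwise. So at least $0.6\,\tau$ elements of $T$ are isolated. \qed

\section{Proof of Lemma \ref{lem:isolated}}\label{app:isolated}
Write $F=\sum_{i\in T}x_i\phi_i+F'$. Here the $\phi_i$ involve only variables outside $T$, and $F'$ collects the monomials whose total degree in the variables of $T$ is not one. Substituting $u\one_{X\cap T}+v\one_{X\setminus T}$ into $\phi_i$ and $F'$ gives exactly $\phi_i\langle X\rangle$ and $F'\langle X\rangle$.

Fix $I\subseteq T$ with $|I|=r$. By \eqref{eq:exp}, the partitions whose set of isolated elements is $I$ have total weight
\[
 [x^{U\setminus I}]\Big(\prod_{i\in I}\phi_i\Big)\exp F'.
\]
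Only the part of degree $t-r$ in the variables of $T$ and degree $n-t$ in the others contributes. This part is homogeneous of degree $n-r=|U\setminus I|$. By \eqref{eq:ie}, the coefficient equals
\[
 \sum_{X\subseteq U\setminus I}(-1)^{n-r-|X|}\,[u^{t-r}v^{n-t}]\Big(\prod_{i\in I}\phi_i\langle X\rangle\Big)\exp F'\langle X\rangle.
\]
Sum over $I$ and exchange the two sums. For fixed $X$, the set $I$ runs over the $r$-element subsets of $T\setminus X$. This gives \eqref{eq:isolated}. \qed

\section{Proof of Theorem \ref{thm:space}}\label{app:space}
Again take $D=\lceil8000L\rceil$.

Suppose first that $40D>n$. Then $n/L$ is bounded and $2^n\le(3m)^{O(1)}$. For (a), the algorithm of Theorem \ref{thm:time} now needs only $(mn)^{O(1)}$ time, and hence only that much space. For (b), apply \eqref{eq:ie} directly to $(\exp(P_\le+P_>))_{(n)}$. This takes $m\,n^{O(1)}2^n$ operations and space $n^{O(1)}$.

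From now on let $40D\le n$. As in appendix \ref{app:time}, $\ph$ takes $O(m\,1.9^n)$ operations and space $n^{O(1)}$. It remains to compute $\pl$.

\medskip\noindent{\bf Fixing the answers.} Go through all $s\in\{0,\dots,n^3\}^M$ for which the remainder of $s_1$ modulo $n+1$ exceeds $2n/3$. Run the procedure of Lemma \ref{lem:select} with the answers $s$. This determines its questions $C_1,\dots,C_M$ and its output $T$. By induction on $k$, a partition $\pi$ produces the answers $s$ if and only if
\begin{equation}
 \sigma_\pi(C_k)=s_k\qquad\text{for }k=1,\dots,M.
 \label{eq:answers}
\end{equation}
So every light partition satisfies \eqref{eq:answers} for exactly one of these $s$, and no heavy partition does.

Fix $s$. Introduce variables $y_1,\dots,y_M$ and modified weights
\[
 \omega_y(J)=\begin{cases}
  \omega(J)\prod_ky_k^{\psi(|J\cap C_k|)}&\text{if $J$ is small,}\\
  \omega(J)&\text{if $J$ is large.}
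 \end{cases}
\]
Let $G(y)$ be the total modified weight of all partitions in which at least $0.6\,\tau$ elements of $T$ are isolated. By Lemma \ref{lem:select}, this includes every partition satisfying \eqref{eq:answers}. The total weight of the latter is therefore the coefficient of $\prod_ky_k^{s_k}$ in $G$.

The polynomial $G$ has degree at most $n^3$ in each variable. By Lagrange interpolation, this coefficient is a linear combination of the values of $G$ on $\{1,\dots,n^3+1\}^M$. Each multiplier is a product of $M$ univariate interpolation coefficients and can be computed when it is needed. In total we have to evaluate $G$ for at most $(n^3+1)^{2M}=2^{O(\log^6n)}$ pairs $(s,y)$.

\medskip\noindent{\bf A polynomial for the modified weights.} Fix $(s,y)$. For each $k$, solve a Vandermonde system to find rationals $\gamma_{k,g}$ with
\[
 y_k^{\psi(j)}=\sum_{g=1}^{n+1}\gamma_{k,g}\,g^j\qquad(0\le j\le n).
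\]
For $\vec g\in\{1,\dots,n+1\}^M$, let $\vec g*x$ be the vector with coordinates $x_i\prod_{k:\,i\in C_k}g_k$. This substitution multiplies $x^J$ by $\prod_kg_k^{|J\cap C_k|}$. Hence
\begin{equation}
 F(x)=P_>(x)+\sum_{\vec g}\Big(\prod_k\gamma_{k,g_k}\Big)P_\le(\vec g*x)
 \label{eq:F}
\end{equation}
satisfies $[x^J]F=\omega_y(J)$ for all nonempty $J$. The sum has $2^{O(\log^6n)}$ terms. By Lemma \ref{lem:isolated}, $G(y)$ is the sum of \eqref{eq:isolated} over $0.6\,\tau\le r\le t$.

\medskip\noindent{\bf The number of sets $X$.} Only sets with $|T\setminus X|\ge0.6\,\tau$ occur. For a uniformly random $X$, the mean of $1.5^{|T\setminus X|}$ is $1.25^t\le1.25^{\tau+1}$. By Markov's inequality, the number of these sets is at most
\begin{equation}
 2^n\cdot1.25\,\big(1.25/1.5^{0.6}\big)^\tau\le2^{n+1-0.029\tau}\le2^{n+1-cn/L}.
 \label{eq:count}
\end{equation}
The last step holds with $c=10^{-8}$, because $\tau\ge n/(40\cdot8001L)$.

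The term for $X$ takes $n^{O(1)}$ operations once we know
\begin{equation}
 F\langle X\rangle\quad\text{and}\quad F\langle(X\setminus T)\cup\{i\}\rangle\ \text{ for }i\in T.
 \label{eq:values}
\end{equation}

\noindent{\bf Part (b).} Evaluate \eqref{eq:values} from \eqref{eq:F} by running through all $\vec g$ and all causes. This takes $m\,2^{O(\log^6n)}$ operations per set $X$. All sums are accumulated term by term, so space $n^{O(1)}$ suffices. With \eqref{eq:count}, this proves (b).

\medskip\noindent{\bf Part (a).} We evaluate \eqref{eq:values} in batches. Let $\kappa=\lceil6\log(m(n+1))\rceil$ and $N=2^\kappa$. From $40D\le n$ we get $n\ge320000$ and $\log m\le L+\log n\le n/320000+\log n$. Hence $2\kappa\le n/2$, and we can choose disjoint sets $K_1,K_2\subseteq U\setminus T$ of size $\kappa$.

A batch consists of the $N^2$ sets $X$ that agree outside $K_1\cup K_2$. The set $T\setminus X$ is constant on a batch, so the sets counted in \eqref{eq:count} form a union of batches.

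Fix a batch, one of the at most $n+1$ expressions in \eqref{eq:values}, a summand of \eqref{eq:F}, and a degree $d$. The argument of $P_d$ has the form $\xi'+\xi''$, where $\xi'$ depends only on $X\cap K_1$ and $\xi''$ only on $X\cap K_2$. Then
\[
 P_d(\xi'+\xi'')=\sum_{z\in Z}\sum_{j=0}^d\Big(\frac{\alpha(z)}d\binom dj\ell_z(\xi')^j\Big)\cdot\ell_z(\xi'')^{d-j}.
\]
So the $N^2$ values form a matrix product with inner dimension at most $m(n+1)\le N^{1/6}$. The entries are polynomials of degree at most $n$ in $u,v$, so this reduces to $n^{O(1)}$ products of real matrices. By appendix \ref{app:tools} these take $n^{O(1)}N^2$ operations.

A whole batch therefore takes $2^{O(\log^6n)}N^2$ operations, and space $n^{O(1)}N^2=(mn)^{O(1)}$. With \eqref{eq:count}, this proves (a). \qed

\section{Proof of Theorem 3'}\label{app:means}
Call a straight-line program \emph{short} if its length is $(mn)^{O(1)}$ in case (a), or $n^{O(1)}$ in case (b). Both algorithms accumulate $\tilde p$ as a sum of terms, one for each sign vector, set $X$ or batch in the loops above. (In case (a) with $40D>n$ there is a single term.) Each term is computed by a short outer program that may call subroutines. A subroutine evaluates the $P_d$ or $F$. It returns a long sum whose summands are computed by short programs without further calls.

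Differentiate one term at a time in reverse mode \cite{BS}. Store the values of the outer program and go through it backwards. On reaching a call, we know the derivatives of the term with respect to the values returned by that call. Regenerate the summands of the call one at a time and differentiate each short program in the same way. Add its contributions to the derivatives with respect to the arguments of the call, and then discard it.

Whenever a contribution to the derivative with respect to an input $\beta_{iz}$ arises, multiply it by $\beta_{iz}$ and add it to output cell $z$. By the chain rule, this cell finally holds $\sum_i\beta_{iz}\,\partial\tilde p/\partial\beta_{iz}$.

Every step is repeated a constant number of times, and at most two short programs are stored at once. Formula \eqref{eq:deriv} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Maennel} H. Maennel (2020). Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115.

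\bibitem{BNJ} D. M. Blei, A. Y. Ng, M. I. Jordan (2003). Latent Dirichlet Allocation. \textit{Journal of Machine Learning Research} 3, 993--1022.

\bibitem{SontagRoy} D. Sontag, D. M. Roy (2011). Complexity of inference in Latent Dirichlet Allocation. \textit{NIPS 2011}.

\bibitem{BHKK07} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto (2007). Fourier meets M\"obius: fast subset convolution. \textit{STOC 2007}.

\bibitem{BHKKtrim} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto (2010). Trimmed Moebius inversion and graphs of bounded degree. \textit{Theory of Computing Systems} 47.

\bibitem{BHKK10} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto (2010). Evaluation of permanents in rings and semirings. \textit{Information Processing Letters} 110.

\bibitem{Coppersmith} D. Coppersmith (1982). Rapid multiplication of rectangular matrices. \textit{SIAM Journal on Computing} 11, 467--471.

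\bibitem{Williams} R. Williams (2014). New algorithms and lower bounds for circuits with linear threshold gates. \textit{STOC 2014}.

\bibitem{NZ} M. N\"usken, M. Ziegler (2004). Fast multipoint evaluation of bivariate polynomials. \textit{ESA 2004}.

\bibitem{Li} B. Li (2023). Counting perfect matchings and Hamiltonian cycles faster. arXiv:2309.15422.

\bibitem{Curticapean} R. Curticapean (2026). Get permanent results faster by counting stars. arXiv:2611.03636.

\bibitem{Perm} An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings (2026). arXiv:2612.20782.

\bibitem{Koivisto} M. Koivisto (2009). Partitioning into sets of bounded cardinality. \textit{IWPEC 2009}.

\bibitem{Nederlof} J. Nederlof (2016). Finding large set covers faster via the representation method. \textit{ESA 2016}.

\bibitem{Lee} H. Lee (2016). Power sum decompositions of elementary symmetric polynomials. \textit{Linear Algebra and its Applications} 492.

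\bibitem{Pratt} K. Pratt (2019). Waring rank, parameterized and exact algorithms. \textit{FOCS 2019}.

\bibitem{Bjorklund} A. Bj\"orklund (2010). Exact covers via determinants. \textit{STACS 2010}.

\bibitem{CMZ} L. Chen, Y. Mao, G. Zhang (2026). Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587.

\bibitem{KKN} T. Koana, S. Kumabe, J. Nederlof (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

\bibitem{Glynn} D. G. Glynn (2010). The permanent of a square matrix. \textit{European Journal of Combinatorics} 31, 1887--1891.

\bibitem{Ryser} H. J. Ryser (1963). \textit{Combinatorial Mathematics}. Carus Mathematical Monographs 14.

\bibitem{Darwiche} A. Darwiche (2003). A differential approach to inference in Bayesian networks. \textit{Journal of the ACM} 50.

\bibitem{BS} W. Baur, V. Strassen (1983). The complexity of partial derivatives. \textit{Theoretical Computer Science} 22, 317--330.

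\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. \textit{Random Structures and Algorithms} 3, 289--304.

\end{thebibliography}
\end{document}
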